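\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\D}{\mathsf D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of the Sharp Structure-Agnostic\\ Minimax Risk for Partial Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{hu2026} on estimating the
coefficient of a partial linear model with two black-box learners. If the
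learners have approximation budgets $a_\mu,a_\pi$ and stochastic budgets
$s_\mu,s_\pi$, the minimax mean-squared error satisfies
\[
\cE_n\asymp 1\wedge\Bigl\{\frac1n+\bigl(a_\mu a_\pi+
\min\{a_\pi s_\mu+s_\pi^2,\ a_\mu s_\pi+s_\mu^2\}\bigr)^2\Bigr\}.
\]
The original lower bound combines four testing experiments, three lemmas and a
cited parametric bound. We use one experiment, whose null hypothesis is pure
noise. Each likelihood ratio is then a sum of four orthogonal terms, and the
Cauchy--Schwarz inequality gives the whole rate, including $1/n$, with an
explicit constant. We also replace the imported upper bound by a short direct
argument: the ordinary double machine learning estimator attains the rate when
its nuisances are fitted by matching moments against both learner classes.
The characterization thus holds at every sample size, without the earlier
assumption that the budgets tend to zero.
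\end{abstract}

\section{Introduction}

When a nuisance function is fitted by a black-box method, two numbers summarize
what is known about the fit. One measures how well the learner's class
approximates the truth, and the other measures how hard that class is to learn.
Structure-agnostic theory asks how accurately a target parameter can be
estimated on the strength of such guarantees. Its basic example is the partial
linear model
\begin{equation}\label{eq:plm}
Y=\beta T+\mu(X)+\varepsilon_Y,\qquad T=\pi(X)+\varepsilon_T,\qquad
\E[\varepsilon_Y\mid X,T]=\E[\varepsilon_T\mid X]=0,
\end{equation}
in which $\beta$ is to be estimated from $2n$ observations. Each nuisance
$q\in\{\mu,\pi\}$ has its own learner, with approximation budget $a_q$ and
stochastic budget $s_q$.

The usual error bound for double machine learning \citep{chernozhukov2018} is
$n^{-1/2}+(a_\mu+s_\mu)(a_\pi+s_\pi)$, and \citet{gu2025} asked for the optimal
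rate. \citet{hu2026} proved a lower bound of order $n^{-1/2}+B$, where
\begin{equation}\label{eq:B}
B:=a_\mu a_\pi+\min\{a_\pi s_\mu+s_\pi^2,\ a_\mu s_\pi+s_\mu^2\}.
\end{equation}
They also showed that it matches an upper bound of \citet{gu2026optimal} when
the budgets tend to zero. Their argument treats the parametric term and four
nuisance terms separately, and Gu's estimator has two branches. This raises a
question.
\begin{center}
\emph{Can the sharp rate be obtained from one experiment and one estimator?}
\end{center}
We show that it can. For all $n\ge1$ and all budgets in $[0,3]$, we prove
\[
\tfrac1{324}\bigl(n^{-1/2}+B\bigr)\le\sqrt{\cE_n}\le C\bigl(n^{-1/2}+B\bigr).
\]
The left inequality is the main theorem of Hu and Simchi-Levi. Our proof of it
takes about a page and uses nothing beyond the Jensen and Cauchy--Schwarz
inequalities. The proof of the right inequality is separate, and its only
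external input is a standard form of Talagrand's inequality.

\paragraph{Notation:}
The uniform law on $[0,1]^d$ is $\nu$, and $\|\cdot\|$ and $\ip\cdot\cdot$ refer
to $L_2(\nu)$. We write $Ph$ for the integral of $h$ under $P$, and
$\partial\cG=\{g-g':g,g'\in\cG\}$. The symbols $\lesssim$ and $\asymp$ hide
universal constants. A function of $x$ that appears next to $T$ or $Y$ is
evaluated at $X$.

\section{Literature Review}

\paragraph{Structure-agnostic estimation.}
Residual-based estimation in model \eqref{eq:plm} goes back to
\citet{robinson1988}, and \citet{chernozhukov2018} developed it for general
learners. The structure-agnostic minimax viewpoint is due to
\citet{balakrishnan2026}, and the four-budget formulation to \citet{gu2025}.
\citet{gu2026taming} settled the regime in which $\pi$ cannot be learned.
\citet{gu2026optimal} settled the case of a shared learner and proved the
two-learner upper bound. The matching lower bound is due to \citet{hu2026}, and
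theirs is the only earlier proof of it that we know.

\paragraph{Lower-bound techniques.}
We keep several ingredients of \citet{hu2026}: sign-valued $T$ and $Y$,
nuisance classes made of exponentially many scaled Rademacher functions, and the
use of either $\{0\}$ or the class itself as the learner class. Bounding the
second moment of a mixture likelihood ratio is classical \citep{ingster2003}.
So is hiding a change of the target behind aligned nuisance perturbations
\citep{robins2009,cai2017}. Our passage from a second moment to a risk bound is
the argument behind the constrained risk inequalities of \citet{brown1996} and
\citet{cai2011}. We bound an expected maximum by the usual exponential-moment
device \citep{massart2000}. Our contribution is the choice of hypotheses and
amplitudes that lets these tools give the full rate at once.

\paragraph{Upper-bound techniques.}
The idea that balancing moments over a difference class $\partial\cG$ removes
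first-order stochastic error belongs to \citet{gu2026taming} and
\citet{gu2026optimal}. They start from least-squares fits and compute balancing
weights on the inference sample. The two remainders at the end of our proof of
Lemma~\ref{lem:bias} are essentially those of Gu's two branches. We impose the
moment conditions on the nuisance fit itself, in the manner of minimum-distance
estimation \citep{wolfowitz1957,yatracos1985}, so that one fit obeys both
bounds.

\section{Model Setup and Minimax Risk}\label{sec:setup}

We use the definitions of \citet{hu2026}, with their normalization $c_0=3$ and
$\sigma=1/3$.

\paragraph{The model.}
Let $\mathcal T$ be the set of measurable functions $[0,1]^d\to[-3,3]$. For
$\cF_\mu,\cF_\pi\subseteq\mathcal T$, the family $\cP(\cF_\mu,\cF_\pi)$ consists
of all laws of $(X,T,Y)$ that satisfy \eqref{eq:plm} with
\[
X\sim\nu,\quad \mu\in\cF_\mu,\quad \pi\in\cF_\pi,\quad
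|\beta|\vee|\varepsilon_T|\vee|\varepsilon_Y|\le3,\quad
\E[\varepsilon_T^2\mid X]\ge\tfrac13 .
\]
Such a law $P$ determines its coefficient $\beta(P)$, and it has $|T|\le6$ and
$|Y|\le24$.

\paragraph{Learner budgets.}
With independent $X_i\sim\nu$ and independent uniform signs $\xi_i$, put
\[
\cR_n(\delta;\mathcal W):=\E\sup_{w\in\mathcal W,\ \|w\|\le\delta}\
\frac1n\sum_{i=1}^n\xi_iw(X_i).
\]
A class $\cF\subseteq\mathcal T$ belongs to $\cH_n(a,s)$ if some
$\cG\subseteq\mathcal T$, called a \emph{witness}, satisfies
\begin{equation}\label{eq:witness}
\sup_{f\in\cF}\inf_{g\in\cG}\|f-g\|\le a
\qquad\text{and}\qquad
\cR_n(\delta;\partial\cG)\le\delta s\quad\text{for all }\delta\ge s.
\end{equation}

\paragraph{Minimax risk.}
The quantity of interest is
\[
\cE_n:=\sup_{\substack{\cF_\mu\in\cH_n(a_\mu,s_\mu)\\ \cF_\pi\in\cH_n(a_\pi,s_\pi)}}
\ \inf_{\hat\beta}\ \sup_{P\in\cP(\cF_\mu,\cF_\pi)}
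\E_{P^{\otimes2n}}\bigl[(\hat\beta-\beta(P))^2\bigr].
\]
In particular, the estimator is allowed to know the classes, their witnesses
and the budgets.

\section{The Sharp Minimax Risk}\label{sec:thms}

Throughout, $n\ge1$, the budgets $(a_\mu,s_\mu,a_\pi,s_\pi)$ lie in $[0,3]^4$,
and $B$ is given by \eqref{eq:B}. We begin with the theorem of \citet{hu2026},
now with an explicit constant.

\begin{theorem}[Lower bound]\label{thm:lower}
We have $\sqrt{\cE_n}\ge(n^{-1/2}+B)/324$. In particular,
$\cE_n\ge324^{-2}(1/n+B^2)$.
\end{theorem}

The rate is easier to handle once the learners are ordered. Put
$e_q:=a_q\vee s_q$. Since $B$ is symmetric in $\mu$ and $\pi$, we may give these
two indices the labels $1$ and $2$ in such a way that $e_1\le e_2$. We keep
these labels from now on. Then
\begin{equation}\label{eq:rate}
B_0\le B\le3B_0,\qquad\text{where }B_0:=\max\{a_1e_2,\ s_1^2\}.
\end{equation}
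Indeed, $B$ is the smaller of $a_1(a_2+s_2)+s_1^2$ and $a_2(a_1+s_1)+s_2^2$.
The first lies in $[B_0,3B_0]$. The second is at least
$a_2e_1+s_2^2\ge e_1e_2\ge B_0$, because $e_2$ equals $a_2$ or $s_2$.

\paragraph{Interpretation and distinction from the earlier proof.}
Our null hypothesis makes $X,T,Y$ independent. Under the $j$th alternative,
$\pi=\alpha\phi_j$ and $\mu=-r\phi_j$ for a hidden sign function $\phi_j$, and
the coefficient is $\alpha r+\eta$ with $\eta\asymp n^{-1/2}$. Confounding
cancels the part $\alpha r$ of the correlation between $T$ and $Y$, and the
remaining part $\eta$ is too small to detect. The proof is simpler than that of
\citet{hu2026} in three ways.
\begin{enumerate}
\item Their null has correlated $T$ and $Y$, so its density appears in the
denominator of each cross moment, and a lemma is needed to compute the
$\chi^2$ divergence. Under an independent null, the cross moments can be read
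off from an orthonormal expansion.
\item They cite the parametric bound separately. Here it is one coefficient of
the same expansion.
\item They check four experiments and recombine them through a truncation lemma
with four cases. By \eqref{eq:rate}, $B$ is comparable to a single product
$\alpha r$, so nothing has to be recombined.
\end{enumerate}

The next result shows that Theorem~\ref{thm:lower} is sharp. For vanishing
budgets and large $n$, \citet{hu2026} deduce it from a tail bound of
\citet{gu2026optimal}, using two further case analyses to compare rates and an
integration of the tail. Our proof bypasses all of these steps.

\begin{theorem}[Upper bound]\label{thm:upper}
We have $\cE_n\lesssim1/n+B^2$.
\end{theorem}

Since $B\le27$, truncating $1/n+B^2$ at one changes it by at most a constant
factor. The two theorems therefore give the characterization.

\begin{corollary}\label{cor:sharp}
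For every $n\ge1$ and all budgets in $[0,3]$,
\[
\cE_n\asymp 1\wedge\Bigl\{\frac1n+\bigl(a_\mu a_\pi+
\min\{a_\pi s_\mu+s_\pi^2,\ a_\mu s_\pi+s_\mu^2\}\bigr)^2\Bigr\}.
\]
\end{corollary}

The same proofs show that the minimax absolute error is of order $n^{-1/2}+B$;
see the remark after the proof of Theorem~\ref{thm:lower}.

\section{Discussion}

Formula \eqref{eq:rate} gives a plain reading of the rate. The more accurate
learner pays the square of its stochastic error, and it pays its approximation
error times the total error of the other learner. The lower bound realizes the
larger of these two costs. The upper bound shows that the usual double machine
learning formula need pay no more, because its bias is an inner product of
nuisance errors. For a suitable fit, this inner product can be much smaller than
the product of the two error rates.

Our estimator is a device for bounding $\cE_n$. It uses the budgets and the
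known law of $X$, as the definition of $\cE_n$ permits, and we make no claim
about its computational cost. It does not replace the procedure of
\citet{gu2026optimal}, which accepts arbitrary initial fits and does not need
the law of $X$. It would be interesting to find an equally short argument that
adapts to unknown budgets.

\appendix

\section{Omitted Proofs in Section \ref{sec:thms}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(t_1,t_2)$ be $(a_1,e_2)$, $(s_1,s_1)$ or $(0,0)$, according as $a_1e_2$,
$s_1^2$ or $3/n$ is the largest of these three numbers (break ties
arbitrarily). Put $t:=t_2$. Then $t_1\le t\le3$, and $t_1t_2\ge B/3-3/n$ by
\eqref{eq:rate}. Moreover, for each $q$,
\begin{equation}\label{eq:either}
t_q\le a_q\qquad\text{or}\qquad 3/n\le t^2\le s_q^2 .
\end{equation}
This is trivial for $(0,0)$. For the other two choices, $t^2\ge t_1t_2\ge3/n$.
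The claim for $q=1$ then holds because $t_1=a_1$ or $t=s_1$, and the claim for
$q=2$ holds because $t_2=t\le a_2\vee s_2$.

\medskip\noindent\textbf{The experiment.}
Returning to the labels $\mu,\pi$, set
\[
\alpha=\frac{t_\pi}6,\qquad r=\frac{t_\mu}6,\qquad \eta=\frac1{6\sqrt n},\qquad
b=\alpha r+\eta,\qquad M=\bigl\lceil e^{nt^2/9}\bigr\rceil .
\]
Let $\phi_j(x)$ be $1$ or $-1$ according as the $j$th binary digit of $x_1$ is
$0$ or $1$. Under $\nu$ these are independent uniform signs. Under the null law
$Q$, let $X\sim\nu$ and let $T,Y$ be uniform signs, all three independent. For
$1\le j\le M$, let $P_j$ have the following density with respect to $Q$:
\begin{equation}\label{eq:L}
L_j:=(1+\alpha T\phi_j)\bigl(1+Y(bT-r\phi_j)\bigr)
=1+\eta\,TY+\alpha\,T\phi_j+(\alpha b-r)\,Y\phi_j .
\end{equation}
Both factors are positive, since $\alpha\le1/2$ and $b+r\le11/12$. The product
form says that, under $P_j$, $X\sim\nu$, $\E[T\mid X]=\alpha\phi_j$ and
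$\E[Y\mid X,T]=bT-r\phi_j$. Under $Q$ and every $P_j$, the noises are bounded by
$2$ and $\E[\varepsilon_T^2\mid X]\ge3/4$. Hence $\beta(Q)=0$, $\beta(P_j)=b$,
and all these laws lie in $\cP(\cF_\mu,\cF_\pi)$ for
\[
\cF_\mu=\{0,-r\phi_1,\dots,-r\phi_M\},\qquad
\cF_\pi=\{0,\alpha\phi_1,\dots,\alpha\phi_M\}.
\]

\medskip\noindent\textbf{The budgets.}
If $t_q\le a_q$, then $\{0\}$ is a witness for $\cF_q$. Otherwise
$3/n\le t^2\le s_q^2$ by \eqref{eq:either}, and $\cF_q$ is its own witness. To
see this, let $S_f=\sum_{i=1}^n\xi_if(X_i)$ for $f\in\cF_q$, so that
$\E e^{S_f}\le\cosh^n(t/6)\le e^{nt^2/72}$. The symmetry of the signs, Jensen's
inequality and $M+1\le3e^{nt^2/9}$ give
\[
n\,\cR_n(\delta;\partial\cF_q)\le2\,\E\max_fS_f\le2\log\sum_f\E e^{S_f}
\le2\log3+\frac{nt^2}4\le nt^2 ,
\]
and $t^2\le\delta s_q$ for $\delta\ge s_q$. Thus $\cF_q\in\cH_n(a_q,s_q)$ for
both $q$.

\medskip\noindent\textbf{The risk.}
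The functions $1$, $TY$, $T\phi_j$, $Y\phi_j$ $(j\le M)$ are orthonormal under
$Q$. So \eqref{eq:L} gives
\[
\E_Q[L_jL_k]=1+\eta^2+\gamma\mathbf 1\{j=k\},\qquad
\gamma:=\alpha^2+(\alpha b-r)^2\le t^2/18,
\]
where the bound holds because $\alpha,\alpha b,r\in[0,t/6]$. The density $L$ of
$\bar P=M^{-1}\sum_jP_j^{\otimes2n}$ with respect to $Q^{\otimes2n}$ therefore
satisfies
\[
\E_{Q^{\otimes2n}}[L^2]=\frac1{M^2}\sum_{j,k}\bigl(\E_Q[L_jL_k]\bigr)^{2n}
\le e^{2n\eta^2}\Bigl(1+\frac{e^{2n\gamma}}M\Bigr)\le2e^{1/18}\le4 .
\]
Suppose that $\hat\beta$ has mean-squared error at most $R$ throughout
$\cP(\cF_\mu,\cF_\pi)$. By the Cauchy--Schwarz inequality,
\[
b=\E_{\bar P}[b-\hat\beta]+\E_{Q^{\otimes2n}}[L\hat\beta]\le\sqrt R+2\sqrt R .
\]
On the other hand, $36b=t_1t_2+6n^{-1/2}\ge B/3+3n^{-1/2}$. Hence
$\sqrt R\ge(B+n^{-1/2})/324$.
\end{proof}

\paragraph{Remark on absolute error.}
For $A=\{\hat\beta\ge b/2\}$, the bound on $L$ gives
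$\bar P(A)\le2\,Q^{\otimes2n}(A)^{1/2}$. So $Q^{\otimes2n}(A)\ge1/16$ or
$\bar P(A^c)\ge1/2$, and the worst-case absolute risk is at least $b/32$. The
matching upper bound follows from Theorem~\ref{thm:upper} and Jensen's
inequality.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix nonempty classes $\cF_q\in\cH_n(a_q,s_q)$, witnesses $\cG_q$, and one
function $f_q\in\cF_q$ for each $q$. Write $\cP=\cP(\cF_\mu,\cF_\pi)$. Passing to
an $L_2$-dense subset preserves \eqref{eq:witness}, so we may take $\cG_q$
countable. Put $\delta_q:=e_q\vee n^{-1/4}$. Let $\Psi$ consist of the test
functions
\[
\frac{Vw}{\delta_q(\delta_q+\|w\|)},\qquad n^{1/4}\,Vf_q,\qquad n^{1/4}\,VT
\qquad\bigl(V\in\{T,Y\},\ q\in\{\mu,\pi\},\ w\in\partial\cG_q\bigr),
\]
and define $\D(P,P'):=\sup_{\psi\in\Psi}|P\psi-P'\psi|$. Let $\mathbb P_n$ and
$\mathbb P_n'$ be the empirical laws of the two halves of the sample. We use two
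lemmas, both proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:conc}
There is a universal $K>0$ such that, under any $P\in\cP$, the event
$\Omega=\{\D(\mathbb P_n,P)\le K\}$ fails with probability $\lesssim1/n$.
\end{lemma}

\begin{lemma}\label{lem:bias}
Let $P,P'\in\cP$ have parameters $(\beta,\mu,\pi)$ and $(\beta',\mu',\pi')$. If
$\D(P,P')\le3K$, then $|\ip{\mu-\mu'}{\pi-\pi'}|\lesssim B+n^{-1/2}$.
\end{lemma}

\noindent\textbf{The nuisance fit.}
We select a law that matches the empirical moments and has nearly the smallest
$\|\pi\|$. To make the selection measurable, fix a sequence in $\cP$ that is
dense with respect to
\[
\bigl(\E[T\mid X],\ \E[Y\mid X],\ \E[T^2],\ \E[TY]\bigr)\in L_2(\nu)^2\times\mathbb R^2 .
\]
This space is separable, and convergence in it implies convergence in $\D$. Call
a member $P'$ of the sequence \emph{compatible} if $\D(\mathbb P_n,P')\le2K$.
Let $\hat P$ be the first compatible member whose $\|\pi'\|^2$ is within $1/3$ of
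the infimum over compatible members. If none is compatible, take the first
member. Let $\hat\mu,\hat\pi$ be the nuisances of $\hat P$.

On $\Omega$, every member close enough to the true law $P$ is compatible. Hence
the infimum is at most $\|\pi\|^2$, and $\D(P,\hat P)\le3K$. With
Lemma~\ref{lem:bias}, this shows that on $\Omega$,
\begin{equation}\label{eq:fit}
\|\hat\pi\|^2\le\|\pi\|^2+\tfrac13,\qquad
|\ip{\mu-\hat\mu}{\pi-\hat\pi}|\lesssim B+n^{-1/2}.
\end{equation}

\medskip\noindent\textbf{The estimator.}
Let $U=\mathbb P_n'[(Y-\hat\mu)(T-\hat\pi)]$ and $W=\mathbb P_n'[T(T-\hat\pi)]$.
Let $\hat\beta$ be $U/W$ clipped to $[-3,3]$, with $\hat\beta=0$ if $W=0$.
Condition on a first half-sample in $\Omega$. Then $U-\beta W$ and $W$ are
averages of $n$ bounded independent terms, so their variances are $\lesssim1/n$.
By \eqref{eq:plm}, the mean of $U-\beta W$ is $\ip{\mu-\hat\mu}{\pi-\hat\pi}$.
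By \eqref{eq:fit}, the mean of $W$ is
\[
\bar W=\E[\varepsilon_T^2]+\|\pi\|^2-\ip\pi{\hat\pi}
\ge\tfrac13+\tfrac12\bigl(\|\pi\|^2-\|\hat\pi\|^2\bigr)\ge\tfrac16 .
\]
Since $\hat\beta$ minimizes $|U-cW|$ over $c\in[-3,3]$, we have
$|W|\,|\hat\beta-\beta|\le2|U-\beta W|$. Since also $|\hat\beta-\beta|\le6$,
\[
\tfrac16|\hat\beta-\beta|\le2|U-\beta W|+6|W-\bar W| .
\]
Squaring and using \eqref{eq:fit}, we find that the conditional mean-squared
error is $\lesssim B^2+1/n$. By Lemma~\ref{lem:conc}, the complement of $\Omega$
adds $\lesssim1/n$ to the risk.
\end{proof}

\section{Omitted Proofs in Appendix \ref{app:main}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
This is a standard peeling argument. We use Talagrand's inequality in the form
of \citet[Theorem~2.1, with $\alpha=1$]{bartlett2005}. Let $h$ range over a
countable class, closed under negation, with $|h|\le c$ and
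$\operatorname{Var}_Ph\le\varsigma^2$. For i.i.d.\ $Z_i\sim P$ and any $x>0$,
with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:tal}
\sup_h|(\mathbb P_n-P)h|\le4\,\E\sup_h\frac1n\sum_{i=1}^n\xi_ih(Z_i)
+\varsigma\sqrt{\frac{2x}n}+\frac{8cx}{3n}.
\end{equation}

Fix $V$, $q$ and a radius $\rho=2^k\delta_q$, where
$0\le k\le\lceil\log_2(6n^{1/4})\rceil$. The class
$\{Vw:w\in\partial\cG_q,\ \|w\|\le\rho\}$ has $c=144$ and $\varsigma=24\rho$. Its
Rademacher average is at most $24\,\cR_n(\rho;\partial\cG_q)\le24\rho\delta_q$.
Indeed, $\E_\xi\sup_w\sum_i\xi_iV_iw(X_i)$ is convex in $(V_i)\in[-24,24]^n$, and
it equals $24\,\E_\xi\sup_w\sum_i\xi_iw(X_i)$ at every vertex. With $x=\sqrt n$,
the right side of \eqref{eq:tal} is therefore $\lesssim\rho\delta_q$. Every
$w\in\partial\cG_q$ satisfies $\|w\|\le\rho\le2(\delta_q+\|w\|)$ for one of these
radii. This handles the first family in $\Psi$.

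For each of the six bounded functions $h=Vf_q$ and $h=VT$, apply \eqref{eq:tal}
to $\{h,-h\}$ with $x=\sqrt n$. This gives
$|(\mathbb P_n-P)h|\lesssim n^{-1/4}$. The total failure probability is
$\lesssim\log(2n)\,e^{-\sqrt n}\lesssim1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Put $\Delta=\beta-\beta'$, $v=\pi-\pi'$, $u=\mu-\mu'+\Delta\pi$ and
$\tau=\E_P[\varepsilon_T^2]\ge1/3$. For bounded $w$, model \eqref{eq:plm} gives
\begin{gather}
(P-P')[Tw]=\ip vw,\qquad (P-P')[(Y-\beta'T)w]=\ip uw,\label{eq:first}\\
(P-P')[(Y-\beta'T)T]=\tau\Delta+\ip u\pi+\ip v{\mu'}.\label{eq:second}
\end{gather}
Let $z\in\{u,v\}$. By \eqref{eq:first} and $\D(P,P')\le3K$, we have
$|\ip z{f_q}|\lesssim n^{-1/4}$ and
$|\ip zw|\lesssim\delta_q(\delta_q+\|w\|)$ for $w\in\partial\cG_q$. Every
$f\in\partial\cF_q$ is at distance at most $2a_q\le2\delta_q$ from
$\partial\cG_q$. Consequently,
\begin{align}
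|\ip zf|&\lesssim a_q\|z\|+\delta_q(\delta_q+\|f\|)
&&\text{for }f\in\partial\cF_q,\label{eq:key}\\
|\ip zf|&\lesssim\delta_q&&\text{for }f\in\cF_q.\label{eq:crude}
\end{align}
The second line follows from the first by writing $f=f_q+(f-f_q)$, since all the
norms and $\delta_q$ are bounded.

We first bound the sizes of the errors. Taking $q=\pi$ and $z=f=v$ in
\eqref{eq:key} gives $\|v\|^2\lesssim\delta_\pi(\delta_\pi+\|v\|)$, so
$\|v\|\lesssim\delta_\pi$. Together with \eqref{eq:crude}, this gives
$|\ip v{\mu'}|\lesssim\delta_\mu\wedge\delta_\pi$. The left side of
\eqref{eq:second} is $\lesssim n^{-1/4}$ in absolute value, so
\[
|\tau\Delta+\ip u\pi|\lesssim\delta_\mu\wedge\delta_\pi .
\]
As $|\ip u\pi|\lesssim\delta_\pi$ by \eqref{eq:crude}, we get
$|\Delta|\lesssim\delta_\pi$. Next let $\lambda=(\|u\|^2+\tau\Delta^2)^{1/2}$, so
that $\|u\|+|\Delta|+\|\mu-\mu'\|\lesssim\lambda$. By \eqref{eq:key} and the last
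display,
\[
\lambda^2=\ip u{\mu-\mu'}+\Delta\bigl(\tau\Delta+\ip u\pi\bigr)
\lesssim\delta_\mu(\delta_\mu+\lambda).
\]
Hence $\|u\|+\|\mu-\mu'\|\lesssim\lambda\lesssim\delta_\mu$.

Now apply \eqref{eq:key} once for each learner:
\begin{align*}
|\ip v{\mu-\mu'}|&\lesssim a_\mu\delta_\pi+\delta_\mu^2,\\
|\ip v{\mu-\mu'}|=|\ip uv-\Delta\ip\pi v|&\lesssim a_\pi\delta_\mu+\delta_\pi^2 .
\end{align*}
One of the two right sides is $a_1\delta_2+\delta_1^2$. Finally,
$a_1\delta_2\le a_1e_2+\delta_1^2$ and
$\delta_1^2=\max\{a_1^2,s_1^2,n^{-1/2}\}\le B_0+n^{-1/2}$. By \eqref{eq:rate},
$a_1\delta_2+\delta_1^2\le3B+2n^{-1/2}$.
\end{proof}

\end{document}
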